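# Screening Censored Patients with Finite-Sample Control of the Event Rate Given Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to calibrate, from right-censored data, a rule that selects patients at low risk of an event before a fixed horizon. Sesia and Svetnik (2025) bound the false discovery rate (FDR) of a doubly robust conformal method by the target $\alpha$ plus model-error and sampling terms. They also show that the FDR can hide a high event rate when selections are rare. We give a rule that removes the sampling terms and controls a stronger criterion. For any tolerance $\delta\in(0,\alpha]$ and all sample sizes, its event rate $r$ satisfies $\mathbb E[\max\{r,\alpha-\delta\}]\le\alpha$ if either the survival or the censoring model is correct. In particular,
$$\mathrm{FDR}\le\alpha\,\mathbb P[\text{selection}]+\delta\,\mathbb P[\text{no selection}].$$
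With inexact models, only the product-error term is added. We also find the first-order price of this guarantee. For a subgroup expected to contain $\bar k$ calibration patients, with $\delta^2\bar k\to0$, the critical gap between $\alpha$ and its event rate is $\sigma_*\{\log(1/(\delta^2\bar k))/\bar k\}^{1/2}$, where $\sigma_*^2$ is the efficient variance. The main tool is a version of Ville's inequality that survives conditioning on a monotone event.

## 1 Introduction

### 1.1 Background and Motivation

Clinicians often need to decide which patients can safely be offered a less intensive treatment. For example, a de-escalation trial may require that at most 10% of its participants progress within three months. A fitted survival model ranks the candidates. The cutoff must then be calibrated on held-out patients, some of whom were lost to follow-up before the horizon.

Sesia and Svetnik (2025) choose the cutoff by applying the Benjamini–Hochberg (BH) procedure to conformal p-values. They correct for censoring by inverse probability of censoring weighting (IPCW) or its augmented version (AIPCW). Their Theorem 1 bounds the FDR by the target level plus a model-error term and sampling terms. The sampling terms remain when both models are exact, and they grow with the reciprocal of the selected fraction.

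Their Theorem 2 exposes a second difficulty. The FDR counts an empty selection as zero error, so a method that usually selects nobody can afford a high event rate when it does select. Yet a trial takes place only if somebody is enrolled. They propose a bootstrap abstention step, which carries no guarantee for this conditional rate. In one of their experiments, with a 10% target, the method selects patients in 12% of replicates, and the average event rate in those replicates is 19.8%.

### 1.2 Contributions

This paper has three results. First, we give a screening rule whose FDR bound has no sampling term and which also bounds the event rate conditional on selection (Theorem 1). It needs no assumptions beyond those of Sesia and Svetnik. Table 1 compares the two guarantees.

Second, we show that the rule needs the smallest possible safety margin, including the leading constant, for subgroups containing many fewer than $\delta^{-2}$ calibration patients (Theorems 2 and 3). For larger subgroups, a margin of order $\bar k^{-1/2}$ suffices, with no logarithmic penalty for searching over cutoffs.

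Third, we prove the maximal inequality behind these results (Lemma A1). It applies to any bounded pseudo-outcome, including the signed ones produced by AIPCW.

*Table 1. Comparison of guarantees. Here $p$ is the probability of selecting somebody. The other symbols are defined in Section 2, and $p,\kappa,\kappa^{(2)}$ refer to each method's own selections.*

| | Sesia and Svetnik | Theorem 1 |
|---|---|---|
| Leading term of the FDR bound | $\alpha$ | $\alpha p+\delta(1-p)$ |
| Sampling term | $O(\kappa^{(2)}/\sqrt n)$ | none |
| Model-error term, IPCW | $O(\mathcal G_n\kappa)$ | $O(\mathcal G_n\sqrt\kappa)$ |
| Model-error term, AIPCW | $O(\mathcal S_n\mathcal L_n\kappa)$ | $O(\mathcal S_n\mathcal L_n\kappa)$ |
| Event rate given selection, no model error | $\{\alpha+O(\kappa^{(2)}/\sqrt n)\}/p$ | $\alpha+\delta(1-p)/p$ |

### 1.3 Related Works

Without censoring, Jin and Candès (2023) control the FDR exactly. Bai and Jin (2026) extend exact control to bounded non-negative losses, which would cover IPCW with a known censoring law. Their doubly robust results are asymptotic. Under covariate shift, Lim (2026) shows that BH on weighted conformal p-values can exceed its level by order $n^{-1/2}$ even with exact weights. These guarantees all count an empty selection as zero error.

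The event rate given selection is the positive FDR of Storey (2003). Benjamini and Hochberg (1995) noted that it cannot be controlled in general, and Chi and Tan (2008) study its intrinsic lower bounds. Our criterion approaches it as $\delta\downarrow0$. The criterion has the stop-loss form that Rockafellar and Uryasev (2000) use for conditional value-at-risk.

High-probability calibration (Angelopoulos et al., 2025; Yu and Liu, 2026) can be converted to our criterion, but then needs a larger margin; see Section 4.2. Bounds in expectation for non-monotone losses (Angelopoulos, 2026; Aldirawi et al., 2026) involve a stability or complexity remainder.

Our test statistic is a betting statistic (Waudby-Smith and Ramdas, 2024), mixed over bets as in Robbins (1970). The analysis uses geometric blocks as in Howard et al. (2021). Lemma A1 combines features of the inequalities of Ville (1939) and Harris (1960). We have not seen this lemma, or the threshold of Section 4, in earlier work.

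## 2 Preliminaries

### 2.1 Notation, Data, and Assumptions

A patient has covariates $X$, event time $T>0$ and censoring time $C>0$. We observe $O=(X,\tilde T,E)$, where $\tilde T=T\wedge C$ and $E=\mathbb I[T<C]$. The horizon is $t_0$ and the target is $\alpha\in(0,1)$. Let $S(t\mid x)$ and $G(t\mid x)$ be the conditional survival functions of $T$ and $C$, with cumulative hazards $\Lambda^T$ and $\Lambda^C$. Hats denote fitted versions, and $d\hat\Lambda^C(t)=-d\hat G(t)/\hat G(t^-)$. We often suppress $x$.

**Assumptions**

- **(A1)** Given $X$, the times $T$ and $C$ are independent and continuously distributed. The calibration set $\mathcal D_{\rm cal}$ consists of $n$ i.i.d. copies of $O$.
- **(A2)** The survival functions $\hat S,\hat G$ are fitted on separate data and treated as fixed. On $[0,t_0]$, $\hat G\ge c$ and $\min\{G,S,\hat S\}\ge s$, for constants $c,s\in(0,1]$.
- **(A3)** The cohort consists of $m$ further i.i.d. patients, of whom only the covariates are seen.

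The constant $c$ concerns only the fitted model, so it is known. Model error is measured as in Sesia and Svetnik:
$$\mathcal G_n^2=\mathbb E\big[|\hat G-G|^2(T\mid X)\big],\qquad \mathcal S_n^2=\mathbb E\Big[\sup_{t\le t_0}|\hat S-S|^2(t\mid X)\Big],$$
$$\mathcal L_n^2=\mathbb E\Big[\Big(\int_0^{t_0}|d\Lambda^C-d\hat\Lambda^C|\Big)^2\Big].$$

Patients are ranked by a fixed score, such as $\hat S(t_0\mid x)$, from safest to least safe. Ties are broken by an independent uniform variable, regarded as a covariate. Let $U$ be the population fraction ranked ahead of a patient, so that $U$ is uniform on $(0,1)$. It is used only in the analysis.

### 2.2 Problem Statement and Outline of Approach

A screening rule $A$ is a set of covariate values. Its event rate is $r(A)=\mathbb P[T\le t_0\mid X\in A]$, set to zero if $A$ has probability zero. Write $r(u)$ for the event rate of $\{U<u\}$.

Let $R$ be the number of selected cohort patients. Let FDP be the proportion of them with $T\le t_0$, set to zero if $R=0$. Put $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and
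$$\kappa=\mathbb E\Big[\frac m{R\vee1}\Big],\qquad \kappa^{(2)}=\mathbb E\Big[\Big(\frac m{R\vee1}\Big)^2\Big]^{1/2}.$$
For BH with AIPCW p-values, Theorem 1 of Sesia and Svetnik states that
$$\mathrm{FDR}\le\alpha+O(\mathcal S_n\mathcal L_n+n^{-1})\,\kappa+O(n^{-1/2})\,\kappa^{(2)}.\tag{1}$$
Under IPCW, $\mathcal G_n$ replaces $\mathcal S_n\mathcal L_n$.

Given $\delta\in(0,\alpha]$, we seek a data-driven rule $\hat A$ satisfying
$$\mathbb E\big[\max\{r(\hat A),\alpha-\delta\}\big]\le\alpha,\quad\text{equivalently}\quad \mathbb E\big[(r(\hat A)-\alpha+\delta)_+\big]\le\delta.\tag{2}$$
With $\delta=\alpha$, this is control in expectation. With smaller $\delta$, an empty or very safe selection earns a credit of at most $\delta$ against unsafe ones. By Markov's inequality, (2) also gives
$$\mathbb P[r(\hat A)\ge\alpha+y]\le\frac{\delta}{\delta+y}\qquad\text{for all }y>0.$$
To achieve (2), we test every cutoff separately and keep the most liberal one that passes.

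## 3 Calibration via Pointwise Betting Tests

### 3.1 Pseudo-Outcomes

We use the same pseudo-outcomes as Sesia and Svetnik, which go back to Robins and Rotnitzky (1992). With $\hat Q(t)=1-\hat S(t_0)/\hat S(t^-)$, the AIPCW pseudo-outcome is
$$\Psi=\frac{\mathbb I[\tilde T\le t_0]\{E+(1-E)\hat Q(\tilde T)\}}{\hat G(\tilde T)}-\int_0^{\tilde T\wedge t_0}\frac{\hat Q(t)}{\hat G(t)}\,d\hat\Lambda^C(t).\tag{3}$$
Setting $\hat Q\equiv0$ gives IPCW. For $u\in(0,1]$, define
$$\psi(u)=\mathbb E[\Psi\mid U<u],\qquad b(u)=r(u)-\psi(u),$$
and set $\psi(0)=b(0)=0$.

**Proposition 1.** *Under (A1)–(A2), both pseudo-outcomes lie in $I=[1-1/c,\,1/c]$, an interval of length $M=2/c-1$. Moreover,*
$$|b(u)|\le\frac{\mathcal G_n}{c\sqrt u}\ \text{ under IPCW},\qquad |b(u)|\le\frac{2\mathcal S_n\mathcal L_n}{cu}\ \text{ under AIPCW}.$$

This follows from the bias identities of Sesia and Svetnik; see Appendix A1.1.

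### 3.2 The Screening Rule

Let $\Psi_{(1)},\dots,\Psi_{(n)}$ be the calibration pseudo-outcomes in rank order, safest patient first. For $k\in[n]$, put $\alpha_k=\alpha-\min\{\delta,M/\sqrt k\}$ and
$$W_k=\int_1^{\sqrt k/2}\prod_{i=1}^k\Big\{1+\frac{z(\alpha_k-\Psi_{(i)})}{M\sqrt k}\Big\}\frac{dz}{z^2},\tag{4}$$
with $W_k=0$ for $k\le4$. A large $W_k$ is evidence that the first $k$ patients come from a low-risk group. We compare it with
$$\tau_k=22\,\varphi\Big(\frac M{\delta\sqrt k}\Big),\qquad \varphi(y)=\begin{cases}1,&y\le1,\\ y(1+2\log_2y)^2,&y>1.\end{cases}\tag{5}$$

**Algorithm 1.**

1. Compute the pseudo-outcomes and order them by the patients' scores.
2. Let $\hat k$ be the largest $k\in[n]$ with $W_k\ge\tau_k$, or $0$ if there is none.
3. If $\hat k=0$, select nobody. If $\hat k=n$, select everybody. Otherwise, select the cohort patients ranked ahead of the $(\hat k+1)$-th calibration patient.

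The calibrated rule is $\hat A=\{U<\hat u\}$. Here $\hat u=U_{(\hat k+1)}$ if $\hat k\ge1$, with $U_{(n+1)}=1$, and $\hat u=0$ otherwise.

### 3.3 Finite-Sample FDR Analysis

**Theorem 1.** *Under (A1)–(A3), for all $n,m\ge1$ and $\delta\in(0,\alpha]$, Algorithm 1 satisfies*
$$\mathbb E\big[\max\{r(\hat u)-b(\hat u),\ \alpha-\delta\}\big]\le\alpha.\tag{6}$$
*Let $\mathcal E\subseteq\{R>0\}$ be any event determined by $\mathcal D_{\rm cal}$, the indices of the selected patients, and independent randomness. Then*
$$\mathbb E[\mathrm{FDP}\,\mathbb I_{\mathcal E}]\le\alpha\,\mathbb P[\mathcal E]+\delta\,\mathbb P[\mathcal E^c]+\mathcal B,\qquad \mathcal B:=\mathbb E\big[|b(\hat u)|\,\mathbb I[R>0]\big].\tag{7}$$
*In particular,*
$$\mathrm{FDR}\le\alpha\,\mathbb P[R>0]+\delta\,\mathbb P[R=0]+\mathcal B.\tag{8}$$
*Finally, $\mathcal B\le\mathcal G_n\sqrt\kappa/c$ under IPCW, and $\mathcal B\le2\mathcal S_n\mathcal L_n\kappa/c$ under AIPCW.*

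The proof is in Appendix A1.3. The weakest case, $\delta=\alpha$, already gives (1) without its sampling terms. Under AIPCW, if $\hat S=S$ or $\hat G=G$, then $b\equiv0$ and (2) holds exactly. The analyst does not need to know which model is correct.

For $k\ge M^2/\delta^2$, the critical value is 22, however many cutoffs are examined. The proof therefore cannot rely on a union bound. Instead it uses the fact that a small cutoff is chosen only after all larger ones have failed. Those failures favor large pseudo-outcomes, and we show that conditioning on them does not weaken Ville's bound for the smaller cutoffs.

### 3.4 Relation to Abstention

When $\mathcal B=0$ and $\mathbb P[\mathcal E]>0$, (7) reads
$$\mathbb E[\mathrm{FDP}\mid\mathcal E]\le\alpha+\delta\,\frac{\mathbb P[\mathcal E^c]}{\mathbb P[\mathcal E]}.$$
The event $\mathcal E$ may be the decision to run the trial, made after inspecting the calibration data and the number of selected patients. With $\alpha=10\%$ and $\delta=0.1\%$, a trial that is run at least one time in ten has an expected event rate of at most 10.9% when it is run.

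Conformal BH with bootstrap abstention does not have this property. Suppose $\alpha<1/2$, nobody is censored before $t_0$, $\hat G=G$, and every patient has risk $2\alpha$. Let $\gamma>0$ be the time shift in the scores of Sesia and Svetnik. Let $\hat S(\cdot\mid X)$ be constant on $[\gamma,t_0+\gamma]$, with a continuously distributed value. A patient's p-value is then $(1+j)/(n+1)$, where $j$ counts the calibration events ranked ahead of that patient.

With probability $\{1-2/(n+1)\}^n\to e^{-2}$, no calibration event has $U_i\le1/\{\alpha(n+1)\}$. A population fraction larger than $1/\{\alpha(n+1)\}$ then has p-value $1/(n+1)$. As $m\to\infty$, BH selects these patients with probability tending to one, both in the cohort and in its bootstrap resamples. So the method does not abstain.

Thus, for large $n$ and much larger $m$, it selects a group with twice the target rate with probability at least $e^{-2}-o(1)$. By (8), Algorithm 1 does so with probability at most $\delta/(\alpha+\delta)$.

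## 4 Yield and Optimality

### 4.1 Which Subgroups Are Selected

Consider the subgroup $B=\{U<\mu\}$, and let $\bar k=n\mu$ be its expected size in the calibration set. For asymptotic statements, $\alpha,c,s$ are fixed. The population, the models, $\mu$ and $\delta$ may vary with $n$, subject to
$$\bar k\to\infty,\qquad L:=\log\frac1{\delta^2\bar k}\to\infty,\qquad L/\bar k\to0.\tag{9}$$

**Theorem 2.** *Assume (A1)–(A2). Let $\Delta=\alpha-\psi(\mu)$ and $\sigma^2=\operatorname{Var}(\Psi\mid B)$.*

*(a) There is a universal constant $C$ such that, for every $\beta\in(0,1)$, we have $\mathbb P[\hat A\supseteq B]\ge1-\beta$ whenever*
$$\Delta\ge CM\sqrt{\frac{\log\{e+M^2/(\delta^2\bar k)\}+\log(1/\beta)}{\bar k}}.$$

*(b) Suppose (9) holds and $\sigma$ is bounded away from zero. If $\Delta\ge(1+\varepsilon)\sigma\sqrt{L/\bar k}$ for a fixed $\varepsilon>0$, then $\mathbb P[\hat A\supseteq B]\to1$.*

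The proof is in Appendix A1.4. Up to the bias in Proposition 1, $\Delta$ is the gap $\alpha-r(\mu)$. The required gap depends on $n$ and $\mu$ only through $\bar k$, although the algorithm is not told $\mu$.

### 4.2 A Matching Lower Bound

Let $\Psi^*$ be the pseudo-outcome (3) computed with the true $S$ and $G$, and let $\sigma_*^2=\operatorname{Var}(\Psi^*\mid B)$. The next result holds even for methods that know the censoring law.

**Theorem 3.** *Assume (A1)–(A3) and (9), with $\sigma_*$ bounded away from zero. Suppose that, for a fixed $\varepsilon\in(0,1)$,*
$$\alpha-r(\mu)\le(1-\varepsilon)\sigma_*\sqrt{L/\bar k},$$
*and that $1-S(t_0\mid x)\ge\alpha+\bar k^{-1/2}$ for all $x\notin B$.*

*(a) Let $\hat A$ be any rule built from $\mathcal D_{\rm cal}$, possibly randomized and not necessarily of threshold form. If it satisfies (2) for every population obeying (A1) with censoring function $G$, then $\mathbb P[\hat A\supseteq B]\to0$.*

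*(b) Suppose also that $S(\cdot\mid x)$ and $G(\cdot\mid x)$ do not vary over $x\in B$. Consider any selection method, which may use the cohort covariates, and any $m$. If it satisfies (8) with $\mathcal B=0$ for every such population, then $\mathbb P[R>0]\to0$.*

The proof is in Appendix A1.5. Together, Theorems 2 and 3 identify the critical gap as
$$\sigma_*\sqrt{\frac{\log\{1/(\delta^2\bar k)\}}{\bar k}}.$$
Algorithm 1 attains it whenever $\sigma/\sigma_*\to1$ and $b(\mu)=o(\sqrt{L/\bar k})$. This includes AIPCW with correct models.

One can also obtain (2) from the high-probability guarantee $\mathbb P[r(\hat A)>\alpha-\delta]\le\delta$. For such rules, the proof of Theorem 3(a) applies with $L$ replaced by $\log(1/\delta^2)$. At $\delta=1/\bar k$, they therefore need a gap $\sqrt2$ times ours. At $\delta=\bar k^{-1/2}$, they need order $\sqrt{(\log\bar k)/\bar k}$, whereas Algorithm 1 needs order $\bar k^{-1/2}$.

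## 5 Discussion

Inequality (6) uses only the boundedness of the pseudo-outcomes, so it also applies to other forms of missing data.

The results have several limits. They concern a new rule and do not improve (1) for BH itself. Optimality is proved only in the regime (9). The lower-order constants in Algorithm 1 are conservative, and we have not evaluated the method numerically.

The AIPCW model-error term has the same order as in (1), and $\mathcal L_n$ need not vanish when $\hat G$ is a step function (Ying, 2023). Since (7) is stated in terms of the actual bias, any sharper bias bound can be substituted.

## A1 Mathematical Proofs and Auxiliary Results

### A1.1 Pseudo-Outcomes

*Proof of Proposition 1.* Since $\hat Q\in[0,1]$, the first term of (3) lies in $[0,1/c]$. Since $d(1/\hat G)=d\hat\Lambda^C/\hat G$, the integral lies in $[0,1/c-1]$. Hence $\Psi\in I$.

Let $e(x)=\mathbb E[\Psi\mid X=x]-\{1-S(t_0\mid x)\}$, so that $b(u)=-\mathbb E[e(X)\mathbb I[U<u]]/u$. Under IPCW,
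$$e(X)=\mathbb E\big[\mathbb I[T\le t_0]\{G(T)/\hat G(T)-1\}\mid X\big].$$
Thus $\mathbb E[e(X)^2]\le\mathcal G_n^2/c^2$, and Cauchy–Schwarz gives the first bound.

Under AIPCW, Sesia and Svetnik (2025, proof of Proposition 1) show that
$$e(x)=\int_0^{t_0}\frac{G(t)}{\hat G(t)}\Big\{S(t_0)-S(t)\frac{\hat S(t_0)}{\hat S(t^-)}\Big\}(d\Lambda^C-d\hat\Lambda^C)(t).$$
The expression in braces equals
$$S(t_0)-\hat S(t_0)+\frac{\hat S(t_0)}{\hat S(t^-)}\{\hat S(t^-)-S(t)\}.$$
As $S$ is continuous, its absolute value is at most $2\sup_{t\le t_0}|\hat S-S|$. Cauchy–Schwarz gives $\mathbb E|e(X)|\le2\mathcal S_n\mathcal L_n/c$, which implies the second bound. ∎

### A1.2 A Conditional Form of Ville's Inequality

For $\theta\in I$ and $\lambda\in[0,1/(2M)]$, the factor $1+\lambda(\theta-\Psi)$ lies in $[1/2,3/2]$. The product of such factors in rank order need not be a supermartingale, because the hypothesis below constrains only cumulative means.

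**Lemma A1.** *Let $(U_i,\Psi_i)$, $i\in[K]$, be i.i.d., with $U_i$ uniform on $(0,v)$ and $\Psi_i\in I$. Let $\psi(u)=\mathbb E[\Psi\mid U<u]$. Fix $\theta\in I$ and a measure $\pi$ of mass at most one on $[0,1/(2M)]$, and put*
$$Z(u)=\int\prod_{i:\,U_i<u}\{1+\lambda(\theta-\Psi_i)\}\,\pi(d\lambda).$$
*Let $F:I^K\to[0,1]$ be measurable and non-decreasing in each coordinate, and write $F$ also for $F(\Psi_1,\dots,\Psi_K)$. Then, for every $x>0$,*
$$\mathbb E\Big[F\cdot\mathbb I\big[\exists u\in(0,v]:\ \psi(u)>\theta,\ Z(u)\ge x\big]\Big]\le\frac{\mathbb E[F]}x.$$

*Proof.* The function $\psi$ is continuous, and $Z$ is constant on some interval $(u',u]$ to the left of each $u$. So it suffices to consider rational $u<v$. By monotone convergence, we may restrict further to finitely many fixed points $u_1<\dots<u_J<v$, all with $\psi(u_j)>\theta$.

Set $u_0=0$ and $p_j=\mathbb P[U\ge u_j]>0$. Let $\mathcal F_j$ record which $i$ have $U_i<u_j$, together with their pairs $(U_i,\Psi_i)$.

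*Step 1: a dominating process.* Fix $\lambda$ and let
$$d_j=\lambda\,\mathbb E\big[(\Psi-\theta)\mathbb I[U<u_j]\big]\ge0.$$
Write $D_y$ for the unit mass at $y$. Define random non-negative measures on $I$ by
$$\nu_{ij}=\begin{cases}\{1+\lambda(\theta-\Psi_i)\}D_{\Psi_i},&U_i<u_j,\\[2pt] \{\mathbb P[\Psi\in\cdot\,,\,U\ge u_j]+d_jD_\theta\}/p_j,&U_i\ge u_j,\end{cases}$$
and put $\Gamma_j=\int F\,d(\nu_{1j}\otimes\dots\otimes\nu_{Kj})$. Then $\Gamma_0=\mathbb E[F]$. Dropping the atoms $d_jD_\theta$ shows that
$$\Gamma_j\ge\mathbb E[F\mid\mathcal F_j]\prod_{i:\,U_i<u_j}\{1+\lambda(\theta-\Psi_i)\}.\tag{A1}$$

*Step 2: $\Gamma_j$ is a supermartingale.* Given $\mathcal F_j$, the measures $\nu_{i,j+1}$ are independent across $i$. Hence $\mathbb E[\Gamma_{j+1}\mid\mathcal F_j]$ is the integral of $F$ against the product of the mean measures $\bar\nu_i=\mathbb E[\nu_{i,j+1}\mid\mathcal F_j]$.

If $U_i<u_j$, then $\bar\nu_i=\nu_{ij}$. Otherwise, let $H=\mathbb I[u_j\le U<u_{j+1}]$. For every bounded non-decreasing $f$,
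$$\begin{aligned}p_j\int f\,d(\bar\nu_i-\nu_{ij})&=\lambda\,\mathbb E[(\theta-\Psi)f(\Psi)H]+(d_{j+1}-d_j)f(\theta)\\&=\lambda\,\mathbb E\big[(\theta-\Psi)\{f(\Psi)-f(\theta)\}H\big]\le0.\end{aligned}$$
Integrating $F$ over all coordinates but one, against finite non-negative measures, leaves a bounded non-decreasing function. Replacing $\bar\nu_i$ by $\nu_{ij}$ one coordinate at a time therefore gives $\mathbb E[\Gamma_{j+1}\mid\mathcal F_j]\le\Gamma_j$.

*Step 3: optional stopping.* The mixture $\bar\Gamma_j=\int\Gamma_j\,\pi(d\lambda)$ is a non-negative supermartingale with $\bar\Gamma_0\le\mathbb E[F]$. By Step 1, $\bar\Gamma_j\ge Z(u_j)\,\mathbb E[F\mid\mathcal F_j]$. Let $\rho$ be the first $j\ge1$ with $Z(u_j)\ge x$, or $\infty$ if there is none. Then
$$x\,\mathbb E\big[F\,\mathbb I[\rho\le J]\big]\le\mathbb E[\bar\Gamma_{\rho\wedge J}]\le\mathbb E[F].\qquad∎$$

### A1.3 Finite-Sample FDR Analysis

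*Proof of Theorem 1.* For $l\ge0$ with $2^l\le n$, let $J_l=[2^l,2^{l+1})\cap[n]$ and $K_l=\max J_l$. Define
$$h_l=M2^{-(l+1)/2},\qquad w_l=\min\{\delta,h_l\},\qquad\theta_l=\alpha-w_l,\qquad\lambda_l=h_l/M^2.$$
Let $\pi_l$ have density $\lambda_l/\lambda^2$ on $[\lambda_l,1/(2M)]$, with $\pi_l=0$ if this interval is empty. Its mass is at most one.

*Step 1: what passing a test implies.* Let $k\in J_l$. Then
$$\alpha_k\le\theta_l,\qquad\tau_k\ge22\varphi(h_l/\delta),\qquad\lambda_l\le\frac1{M\sqrt k}\le\sqrt2\,\lambda_l.$$
Put
$$Z_k(\theta)=\int\prod_{i\le k}\{1+\lambda(\theta-\Psi_{(i)})\}\,\pi_l(d\lambda).$$
Substituting $\lambda=z/(M\sqrt k)$ in (4) shows that $W_k\le\sqrt2\,Z_k(\theta_l)$.

For $\theta\in I$, the logarithm of the product has derivative in $\theta$ at least
$$\tfrac23k\lambda\ge\tfrac23\,2^l\lambda_l=\frac1{3h_l}.$$
Hence, on $\{\hat k\in J_l\}$, for every $y\ge0$ with $\theta_l+y\in I$,
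$$Z_{\hat k}(\theta_l+y)\ge\frac{22}{\sqrt2}\,\varphi(h_l/\delta)\,e^{y/(3h_l)}.\tag{A2}$$

*Step 2: conditioning on the failure of all larger cutoffs.* Write $K=K_l$. Condition on the pairs $(U_{(i)},\Psi_{(i)})$ with $i>K$, and let $v=U_{(K+1)}$. The other $K$ pairs, taken in random order, are i.i.d. from the population law given $U<v$. This restriction does not change $\psi(u)$ for $u\le v$.

For $k>K$, the statistic $W_k$ depends on these $K$ pairs only through their pseudo-outcomes. It is symmetric in them and non-increasing in each. Therefore
$$F=\mathbb I[\hat k\le K]=\mathbb I[W_k<\tau_k\text{ for all }k>K]$$
satisfies the hypothesis of Lemma A1. If $K=n$, then $v=1$ and $F\equiv1$.

On $\{\hat k\in J_l\}$, we have $F=1$ and $\hat u\le v$, and the patients with $U_i<\hat u$ are exactly the first $\hat k$. Apply Lemma A1 with $\theta=\theta_l+y$, $\pi=\pi_l$, and $x$ equal to the lower bound from Step 1. Averaging over the conditioning gives
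$$\mathbb P[\hat k\in J_l,\ \psi(\hat u)>\theta_l+y]\le\frac{\sqrt2\,e^{-y/(3h_l)}}{22\,\varphi(h_l/\delta)}\,\mathbb P[\hat k\le K_l].$$
This also holds when $\theta_l+y\notin I$, since the left side is then zero. Integrating over $y\ge0$,
$$\mathbb E\big[(\psi(\hat u)-\theta_l)_+\mathbb I[\hat k\in J_l]\big]\le a_l\,\mathbb P[\hat k\le K_l],\qquad a_l:=\frac{3\sqrt2\,h_l}{22\,\varphi(h_l/\delta)}.\tag{A3}$$

*Step 3: summing over blocks.* The $h_l$ decrease geometrically with ratio $2^{-1/2}$, and $\varphi\ge1$. So
$$\sum_{l'\ge l}a_{l'}\le\frac{3\sqrt2}{22}(2+\sqrt2)\,h_l\le h_l.$$
Now let $y_l=h_l/\delta$. The terms with $y_l\le1$ contribute at most $2+\sqrt2$ to $\sum_ly_l/\varphi(y_l)$. The remaining $y_l$, in increasing order, exceed $2^{j/2}$ for $j=0,1,\dots$, so they contribute at most $\sum_{j\ge0}(1+j)^{-2}<1.65$. Thus
$$\sum_la_l\le\frac{3\sqrt2}{22}(2+\sqrt2+1.65)\,\delta\le\delta.$$
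Together these bounds give $\sum_{l'\ge l}a_{l'}\le w_l$. Exchanging the order of summation,
$$\sum_la_l\,\mathbb P[\hat k\le K_l]\le\delta\,\mathbb P[\hat k=0]+\sum_lw_l\,\mathbb P[\hat k\in J_l].\tag{A4}$$

On $\{\hat k\in J_l\}$,
$$(\psi(\hat u)-\alpha+\delta)_+\le(\psi(\hat u)-\theta_l)_++\delta-w_l.$$
On $\{\hat k=0\}$, the left side is zero because $\delta\le\alpha$. Combining this with the conclusion of Step 2 and (A4),
$$\mathbb E[(\psi(\hat u)-\alpha+\delta)_+]\le\delta\,\mathbb P[\hat k=0]+\sum_l(w_l+\delta-w_l)\,\mathbb P[\hat k\in J_l]=\delta.$$
Since $\psi=r-b$, this is (6).

*Step 4: from the rule to the cohort.* Given $\mathcal D_{\rm cal}$ and the selected indices, the selected patients are i.i.d. from the population given $U<\hat u$. Hence
$$\mathbb E[\mathrm{FDP}\,\mathbb I_{\mathcal E}]=\mathbb E[r(\hat u)\mathbb I_{\mathcal E}]\le(\alpha-\delta)\mathbb P[\mathcal E]+\mathbb E[(\psi(\hat u)-\alpha+\delta)_+]+\mathcal B.$$
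This gives (7), and taking $\mathcal E=\{R>0\}$ gives (8).

Finally, let $R'$ count the selections among the first $m-1$ cohort patients. Given $\mathcal D_{\rm cal}$, it is Binomial$(m-1,\hat u)$, and $1+R'\ge R\vee1$. On $\{\hat u>0\}$,
$$\frac{\mathbb P[R>0\mid\mathcal D_{\rm cal}]}{\hat u}=\frac{1-(1-\hat u)^m}{\hat u}=\mathbb E\Big[\frac m{1+R'}\,\Big|\,\mathcal D_{\rm cal}\Big].$$
Therefore $\mathbb E[\hat u^{-1};R>0]\le\kappa$, and by Cauchy–Schwarz $\mathbb E[\hat u^{-1/2};R>0]\le\sqrt\kappa$. Proposition 1 now gives both bounds on $\mathcal B$. ∎

### A1.4 Yield

*Proof of Theorem 2.* Let $k=\#\{i:U_i<\mu\}$, which is Binomial$(n,\mu)$. If $k\ge1$ and $W_k\ge\tau_k$, then $\hat u\ge U_{(k+1)}\ge\mu$, so $\hat A\supseteq B$. Given $k$, the pseudo-outcomes of these patients, in random order, are i.i.d. with mean $\psi(\mu)$ and variance $\sigma^2$. Let $\bar Y$ and $V$ be the averages of $\alpha_k-\Psi_i$ and of $(\alpha_k-\Psi_i)^2$ over them.

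For $a\in[0,1)$ and $t\ge-a$, we have $\log(1+t)\ge t-t^2/\{2(1-a)\}$. Suppose $\bar Y\ge0$, $z_0\ge1$ and $a:=(z_0+1)/\sqrt k\le1/2$. Restricting (4) to $[z_0,z_0+1]$ gives
$$\log W_k\ge\frac{z_0\sqrt k\,\bar Y}M-\frac{(z_0+1)^2V}{2M^2(1-a)}-2\log(z_0+1).\tag{A5}$$

*Part (a).* Take $z_0=\sqrt{\log\tau_k}\ge1$, and suppose that $\bar Y\ge7Mz_0/\sqrt k$. Since $\bar Y\le M$, we have $\sqrt k\ge7z_0$, so $a\le1/2$. Since $V\le M^2$, (A5) gives
$$\log W_k\ge7z_0^2-4z_0^2-2z_0^2=\log\tau_k.$$

It remains to bound $\bar Y$. As $\Delta\le M$, the hypothesis implies $\bar k\ge C^2\log(e/\beta)$. For large $C$, Chernoff's bound gives $\mathbb P[k<\bar k/2]\le e^{-\bar k/8}\le\beta/2$. Given $k\ge1$, Hoeffding's inequality shows that, with probability at least $1-\beta/2$,
$$\bar Y\ge\Delta-\frac M{\sqrt k}-M\sqrt{\frac{\log(2/\beta)}{2k}}.$$
For $k\ge\bar k/2$, $\log\tau_k$ is at most a universal multiple of $\log\{e+M^2/(\delta^2\bar k)\}$. So, for large enough $C$, $\bar Y\ge7Mz_0/\sqrt k$ with probability at least $1-\beta$.

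*Part (b).* If $\Delta$ exceeds a large constant times $\sqrt{L/\bar k}$, apply (a) with $\beta=e^{-L}$. We may therefore assume $\Delta=O(\sqrt{L/\bar k})=o(1)$. Since $\delta=o(\bar k^{-1/2})$,
$$k/\bar k=1+o_P(1),\qquad\bar Y=\Delta+O_P(\bar k^{-1/2}),\qquad V=\sigma^2+o_P(1).$$
Take $z_0=M\sqrt L/\sigma$. Then $z_0\to\infty$ and $a=o_P(1)$, so (A5) gives
$$\log W_k\ge(1+\varepsilon)L-\frac L2-o_P(L).$$
By (5), $\log\tau_k=L/2+o_P(L)$. Hence $W_k\ge\tau_k$ with probability tending to one. ∎

### A1.5 The Lower Bound

*Proof of Theorem 3.* We change measure along the usual least favorable submodel. All integrals are over $[0,t_0]$, and implicit constants depend only on $s$ and the lower bound on $\sigma_*$.

*Step 1: the variance $\sigma_*^2$.* Let $N^T$ and $N^C$ count the observed event and the observed censoring, and let $Y(t)=\mathbb I[\tilde T\ge t]$. Put $d\mathcal M^T=dN^T-Y\,d\Lambda^T$ and $d\mathcal M^C=dN^C-Y\,d\Lambda^C$. Direct integration gives
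$$\int\frac{d\mathcal M^C}G=1-\frac{E\,\mathbb I[\tilde T\le t_0]}{G(\tilde T)}-\frac{\mathbb I[\tilde T>t_0]}{G(t_0)},\qquad\int\frac{d\mathcal M^T+d\mathcal M^C}{SG}=1-\frac{\mathbb I[\tilde T>t_0]}{S(t_0)G(t_0)}.$$
Substituting these into (3) yields the standard representation
$$\Psi^*=q(X)+\int g\,d\mathcal M^T,\qquad q=1-S(t_0),\qquad g(t)=\frac{S(t_0)}{S(t)G(t)}\le\frac1s.$$
Write $r=r(\mu)$. The martingale isometry gives
$$\sigma_*^2=\mathbb E\Big[(q-r)^2+\int g^2\,dN^T\,\Big|\,B\Big]=\mathbb E\Big[(q-r)^2+S(t_0)\int g\,d\Lambda^T\,\Big|\,B\Big].\tag{A6}$$

*Step 2: an unsafe population.* Let $\eta=(1-\varepsilon/2)\sqrt{L/\bar k}/\sigma_*$, which tends to zero. Define $\mathbb P_\eta$ by making two changes on $B$:

- multiply the covariate density by $1+\eta\{q(x)-r\}$;
- multiply $d\Lambda^T$ by $1+\eta g$ on $[0,t_0]$.

The censoring function and the probability of $B$ are unchanged. For $x\in B$, the conditional risk becomes
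$$1-S(t_0)e^{-\eta\int g\,d\Lambda^T}=q+\eta S(t_0)\int g\,d\Lambda^T+O(\eta^2).$$
By (A6), the event rate of $B$ becomes $r+\eta\sigma_*^2+O(\eta^2)$. For large $n$, this is at least
$$\alpha+\{\varepsilon/2-o(1)\}\sigma_*\sqrt{L/\bar k}\ge\alpha+\bar k^{-1/2}.$$

In case (a), let $\mathcal A=\{\hat A\supseteq B\}$. Under $\mathbb P_\eta$, every rule containing $B$ has event rate at least $\alpha+\bar k^{-1/2}$. So (2) gives
$$\mathbb P_\eta[\mathcal A]\le\delta\sqrt{\bar k}=e^{-L/2}.\tag{A7}$$

In case (b), let $\mathcal A=\{R>0\}$. Here $q=r$ on $B$, so the covariate law is unchanged. Every patient has conditional risk at least $\alpha+\bar k^{-1/2}$ under $\mathbb P_\eta$. Hence $\mathrm{FDR}\ge(\alpha+\bar k^{-1/2})\mathbb P_\eta[\mathcal A]$, and (8) again gives (A7).

*Step 3: change of measure.* For one calibration patient,
$$\begin{aligned}\log\frac{d\mathbb P_\eta}{d\mathbb P}(O)&=\mathbb I_B\Big[\log\{1+\eta(q-r)\}+\int\log(1+\eta g)\,dN^T-\eta\int gY\,d\Lambda^T\Big]\\&=\mathbb I_B\Big[\eta(\Psi^*-r)-\frac{\eta^2}2\Big\{(q-r)^2+\int g^2\,dN^T\Big\}+O(\eta^3)\Big].\end{aligned}$$
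Let $\ell$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P_\eta$ for all the data used by the method. In case (b), the cohort covariates contribute nothing to it. By (A6), under $\mathbb P$,
$$\mathbb E[\ell]=\tfrac12\bar k\eta^2\sigma_*^2\{1+o(1)\}=\tfrac12(1-\varepsilon/2)^2L\{1+o(1)\},\qquad\operatorname{Var}(\ell)=O(L).$$
Put $t=(1-\varepsilon/2)L/2$. Chebyshev's inequality gives $\mathbb P[\ell>t]\to0$. Therefore, by (A7),
$$\mathbb P[\mathcal A]\le\mathbb P[\ell>t]+e^t\,\mathbb P_\eta[\mathcal A]\le o(1)+e^{-\varepsilon L/4}\to0.\qquad∎$$
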